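# The Worst-Case Bias of Variance Estimators for Cross-Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalization error of a learning algorithm is often estimated by averaging test errors over $J$ random splits of $n$ examples, with $n_1$ used for training and $n_2$ for testing. Nadeau and Bengio proved that no quadratic function of the test losses is unbiased for the variance of this average. We determine **how large the bias must be, for estimators of any form**, when $n_1$ and $n_2$ are comparable. If $J=o(\sqrt n)$, an estimator that is never too small on average must, on some classification problem, be too large by a factor $(1-o(1))(1+Jn_1/n_2)$. The estimator may use the data, the splits and the fitted classifiers, and need only satisfy a second moment condition that the usual estimators meet. The constant is sharp: a new estimator attains it, needs no further training, and is conservative in expectation for every symmetric algorithm. The best factor falls to order $\log J$ once $J$ reaches order $\sqrt n$, and it keeps that order for every polynomial number of splits. We also find the exact factor for quadratic estimators, settle the non-quadratic case that Nadeau and Bengio left open, and bound the length of valid confidence intervals from below.

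## 1 The Cross-Validation Estimate and its Variance

A claim that one learning algorithm generalizes better than another requires a standard error, and this should reflect the randomness of the training set as well as that of the test set. Nadeau and Bengio (2003) studied this variance for repeated random splits. Their Proposition 3 shows that no linear or quadratic function of the losses estimates it without bias. It leaves open whether other functions can do so, what is gained by looking at the splits themselves, and whether the unavoidable bias is large. We answer these three questions.

Most later work concerns $K$-fold cross-validation, for which the analogous impossibility result is due to Bengio and Grandvalet (2004). Stability assumptions make consistent variance estimation possible (Bayle, Bayle, Janson, & Mackey, 2020), while black-box tests without assumptions have little power (Luo & Barber, 2024). For exhaustive splitting, an unbiased variance estimator exists when $n\ge 2n_1+2$ (Fuchs, Hornung, De Bin, & Boulesteix, 2013).

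The closest work is (Luo, Cheng, Cremers, & Meng, 2026). For $K$ folds, these authors exclude all measurable unbiased estimators. Using two nearly indistinguishable problems, they also find the sharp overestimation that a nonnegative conservative estimator based on the loss table incurs on additive losses, about 4.52 for ten folds of size 200. Du, Liu, Li, and Guo (2026) find the exact worst case of the naive standard error. Both papers measure the error around the mean risk of the *fitted models*. The fluctuation of that risk cancels from their target. It does not cancel from the target of Nadeau and Bengio, and it drives the lower bounds below.

Our setting is as follows. Throughout, $n=n_1+n_2$, $n_1\ge2$, $n_2\ge3$ and $J\ge2$. We write $\alpha=n_1/n$, $\beta=n_2/n$ and $B=\binom n{n_1}$.

- A **problem** consists of a distribution $P$ and a square-integrable loss $\mathcal L(D;z)$, symmetric in the $n_1$ training examples $D$. The risk is $R(D)=E[\mathcal L(D;Z)\mid D]$, and the generalization error is $\mu=E[R(D)]$. In a **classification problem**, $\mathcal L$ is the 0–1 loss of a deterministic learning algorithm.
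- The data $Z_1^n$ are independent draws from $P$. The training index sets $S_1,\dots,S_J$ are uniform subsets of size $n_1$, independent of each other and of the data. Their complements are $T_1,\dots,T_J$.
- For $i\in T_j$, let $L(j,i)=\mathcal L(Z_{S_j};Z_i)$, and let $\hat\mu_j$ be the mean of these $n_2$ losses. The quantity to be estimated is
$$V=Var[\bar\mu],\qquad \bar\mu=\frac1J\sum_{j=1}^J\hat\mu_j .$$
- The vector $\vec L$ lists the losses split by split, in random order within each split. The **experiment** is the richer record made of the data, the splits, the $J$ fitted predictors and the losses. An **estimator** is a measurable function of the experiment. It may depend on $P$, but it has no other access to the learning algorithm.
- An estimator has **bias factor** $b$ on a class of problems if $V\le E[\hat V]\le bV$ throughout the class. Unbiasedness is the case $b=1$. The lower inequality is only a normalization: if $E[\hat V]/V$ stays in $[x,y]$ with $x>0$, then $\hat V/x$ has bias factor $y/x$.

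An estimator that sees the splits can lower its bias by giving enormous weight to exponentially rare splits (see Section 3.1). We therefore also track its second moment. Let $\sigma_1=Var[\hat\mu_j]$ and fix $\kappa\ge4$.

- A problem is **regular** if $E[(R-\mu)^4]\le\kappa\sigma_1^2$ and $E[(\mathcal L-R)^4]\le\kappa n_2^2\sigma_1^2$. It suffices that $R$ and $\mathcal L-R$ have kurtosis at most $\kappa$.
- An estimator has **noise level** $M\ge1$ if $E[\hat V^2]\le M^2\sigma_1^2$ on regular problems. The estimators behind the resampled $t$ test and its corrected version have bounded noise levels.

In asymptotic statements, $n\to\infty$, $\alpha$ stays in a compact subinterval of $(0,1)$, and $J,M\le n^a$ for an arbitrary fixed $a$. Constants, usually written $C$, may depend on that subinterval, on $\kappa$ and on $a$.

**Main result.** *Let $b(J,M)$ be the infimum of the bias factors, on regular problems, of all estimators with noise level $M$. There is a constant $M_0$ such that*

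$$b(J,M)=(1+o(1))\,b^*,\quad b^*=1+J\,\frac{n_1}{n_2},\qquad\text{if } M\ge M_0\text{ and }MJ=o(\sqrt n),\tag{1}$$

$$C^{-1}\log J\le b(J,M)\le C\log J,\qquad\text{if } M\ge M_0\Big(1+\frac{\sqrt n}J\Big).\tag{2}$$

For the design recommended by Nadeau and Bengio, $J=15$ and $n_1=9n_2$, we get $b^*=136$.

Section 2 contains the lower bounds, and Section 3 gives two estimators that match them. Section 4 treats confidence intervals, and Section 5 concludes. The standard facts that we use, labeled (F1) to (F5), are stated in Appendix A.0.

## 2 Analysis of the Bias Factor

We consider three classes of estimators, each containing the one before. We first need some facts about $V$. Let $\sigma_2=Cov[\hat\mu_1,\hat\mu_2]=Var[E[\hat\mu_1\mid Z_1^n]]$ and $\sigma_3=Var[R(D)]$. Put $\tau=\sigma_1-\sigma_2$ and $v=\sigma_1-\sigma_3$, both of which lie in $[0,\sigma_1]$. As in (Nadeau & Bengio, 2003),

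$$V=\sigma_2+\frac\tau J=\sigma_3+v-\Big(1-\frac1J\Big)\tau\ \ge\ \frac{\sigma_1}J.\tag{3}$$

The sample variance $\hat\tau$ of the $\hat\mu_j$'s is unbiased for $\tau$. Let $\hat v$ be the average of the $J$ within-split sample variances, divided by $n_2$. It is unbiased for $v$.

The overlap of two training sets is $r_{jk}=|S_j\cap S_k|/n_1$, and we write $r=r_{12}$. The hypergeometric formulas give $E[r]=\alpha$ and $Var[r]=\beta^2/(n-1)$.

**Lemma 1** *Let $\zeta(r)$ be the covariance between the risks of two training sets with overlap $r$. For every problem,*

1. $0\le\zeta(r)\le r\sigma_3$,
2. $\sigma_2\le\sqrt\alpha\,\sigma_1+v$.

**Proof**

1. This is due to Hoeffding (1948). By (F1), $\zeta(r)=\sum_{k\ge1}\binom{rn_1}k\delta_k$ with $\delta_k\ge0$, and $\binom{rn_1}k\le r\binom{n_1}k$.

2. Assume $\sigma_2>0$ and let $X=E[\hat\mu_1\mid Z_1^n]-\mu$. The variables $R(Z_{S_1})-\mu$ and $\hat\mu_1-R(Z_{S_1})$ are orthogonal, with variances $\sigma_3$ and $v$. Let $x$ and $y$ be their correlations with $X$, taken as zero for a degenerate variable. Bessel's inequality gives $x^2+y^2\le1$. Also $x^2\le\alpha$, because $Var[E[R(Z_{S_1})\mid Z_1^n]]=E[\zeta(r)]\le\alpha\sigma_3$. Since $\sigma_2=E[X(\hat\mu_1-\mu)]$,
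$$\sigma_2=(x\sqrt{\sigma_3}+y\sqrt v)^2\le\Big(\frac{x^2}{\sqrt\alpha}+\frac{1-x^2}{1+\sqrt\alpha}\Big)\big(\sqrt\alpha\,\sigma_3+(1+\sqrt\alpha)v\big).$$
The first factor increases with $x^2$ and equals 1 at $x^2=\alpha$. The second equals $\sqrt\alpha\,\sigma_1+v$. ∎

We can now give the sharp form of the theorem of Nadeau and Bengio within their own class of estimators.

**Proposition 1** *Among estimators $\vec L'A\vec L+g'\vec L$ with fixed $A$ and $g$, the smallest bias factor over all problems is exactly*
$$1+J\,\frac{(\sqrt n+\sqrt{n_1})^2}{n_2}.$$
*It is attained by $\hat V_0=\hat\tau/J+(\sqrt\alpha\,\hat\tau+\hat v)/(1-\sqrt\alpha)$.*

**Proof** Let $\lambda=(1+\sqrt\alpha)/(1-\sqrt\alpha)=(1+\sqrt\alpha)^2/\beta$, so that the stated factor is $1+J\lambda$. Lemma 1 gives $\sigma_2\le(\sqrt\alpha\,\tau+v)/(1-\sqrt\alpha)$. Hence, by (3),
$$V\le E[\hat V_0]\le(1/J+\lambda)\sigma_1\le(1+J\lambda)V.$$

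Conversely, suppose that an estimator of the stated form has bias factor $b$. Constant losses have $V=0$, which forces $\mathbf 1'A\mathbf 1=g'\mathbf 1=0$. We also have
$$Var[\vec L]=\sigma_2\mathbf 1\mathbf 1'+(\tau-v)\,I_J\otimes\mathbf 1_{n_2}\mathbf 1_{n_2}'+n_2v\,I_{n_2J}.$$
So $E[\hat V]$ depends on the problem only through $(\tau,v)$. We exhibit two problems with $\tau=v=1$. In both, $Z=(X,X')$ is a pair of independent fair signs.

- Let $\mathcal L(Z_S;Z)$ be proportional to $\sum_{l\in S}(X_lX'-X_l'X)$. Then $R=0$, and $E[\hat\mu_1\mid Z_1^n]=0$ by antisymmetry. Scaling to $\sigma_1=1$ gives $\tau=v=1$ and $V=1/J$.
- Let $\mathcal L(Z_S;Z)=\sqrt{n_2}\,X+c\sum_{l\in S}X_l/\sqrt{n_2}$. Then $v=1$, $\sigma_1=(\beta+c^2\alpha)/\beta$ and $\sigma_2=(\beta+c\alpha)^2/\beta$, so $\tau=\alpha(c-1)^2$. The choice $c=1+1/\sqrt\alpha$ gives $\tau=1$ and $V=1/J+\lambda$.

The estimator has the same mean on both problems, so $1/J+\lambda\le b/J$. ∎

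For $J=15$ and $n_1=9n_2$, this factor is about 571. We next allow any function of $\vec L$, with no restriction on its noise. This is the class that Nadeau and Bengio could not analyze.

**Proposition 2** *Suppose that a function of $\vec L$ has bias factor $b$ on the problems with finite sample space and losses in $[0,1]$. Then $b>1$, and*
$$b\ge\Big(1-\frac{65J^4}B\Big)\,b^*.$$

**Proof** See Appendix A.1.

The correction is very small in practice: $B$ exceeds $10^{27}$ when $n=200$ and $n_2=20$.

We turn to estimators that see the whole experiment. The risk of an algorithm may vary because each training example moves it a little. It may also vary because the training set acts as a random seed. Averaging over splits removes the second kind of variation, but leaves a fraction $\alpha$ of the first. The two kinds differ in how covariance depends on overlap, and random overlaps are typically within $O(n^{-1/2})$ of $\alpha$.

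The next lemma makes this precise, so that we can use the method of two fuzzy hypotheses (Tsybakov, 2009). We call a quantity *negligible* if it is $O(n^{-k})$ for every $k$.

**Lemma 2** *Let $w=(w_0,w_1,\dots,w_\infty)$ be nonnegative weights, finitely many of them nonzero, which may depend on $n$. Put*
$$\psi(r)=\sum_{1\le k<\infty}w_kr^k+w_\infty I[r=1],\qquad s=n^{-1/4}.$$
*Assume that $w_0$, $\psi(1)$ and $1/\psi(1)$ are bounded. Let the inputs be uniform on $\{1,\dots,N\}$, with $N$ large enough given $n$ and $w$. One can draw a variable $Y\sim\mathcal N(0,w_0)$ and a deterministic classification algorithm, before drawing the data, so that the following hold.*

1. *On a "good" event whose complement has negligible probability, the problem is regular, $\sigma_1=O(s^2)$, $\mu-\frac12-sY$ is negligible, and*
$$V=s^2\Big(\frac{\psi(1)}J+\Big(1-\frac1J\Big)E[\psi(r)]\Big)\big(1+O(n^{-1/2})\big).$$
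2. *Up to negligible total variation, $Y$ and the experiment can be generated in three steps. First, draw $Y$, the data and the splits independently. Next, draw a Gaussian vector $G$ with mean $Y\mathbf 1_J$ and covariance $(\psi(r_{jk}))_{j,k}$. Last, draw the $J$ classifiers from $G$ and the splits by a rule that does not depend on $w$.*
3. *Given two such weight vectors $w^0$ and $w^1$, with a common $N$, let $q(r)=w_0^1+\psi^1(r)-w_0^0-\psi^0(r)$. Suppose that $q(1)=0$ and $w^0_\infty>0$. Let $H$ be the Hellinger distance between the two laws of the experiment, each conditioned on its good event. Then, up to a negligible term,*
$$H\le \sqrt2\,J\sqrt{E[q(r)^2]}\,\big/\,w^0_\infty .$$

**Proof** See Appendix A.2.

**Proposition 3** *Restrict attention to regular classification problems, and let $n$ be large.*

1. *An estimator with bias factor $b$ and noise level $M$ satisfies $b\ge(1-CMJ/\sqrt n)\,b^*$.*
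2. *It also satisfies $b\ge C^{-1}\log J$.*
3. *Let $\hat V$ be any estimator, with no moment condition, such that $\mathrm{Prob}(\hat V\ge V)\ge p$ on every problem. For each $\theta\in(0,1]$, possibly depending on $n$, there is a problem on which*
$$\mathrm{Prob}\Big(\hat V\ge(1-o(1))\Big(1+\theta J\frac{n_1}{n_2}\Big)V\Big)\ge p-\frac{2\theta J}{\sqrt n}-o(1).$$

**Proof** Write $E_0$ and $E_1$ for expectations under the two conditioned laws of Lemma 2. If $\hat V$ has noise level $M$, then (F4) gives

$$E_1[\hat V]\le E_0[\hat V]+CMs^2H.\tag{4}$$

*Items 1 and 3.* Take the nonzero weights to be
$$w^0_0=\theta\alpha,\quad w^0_\infty=\beta,\qquad\qquad w^1_1=\theta,\quad w^1_\infty=(1-\theta)\beta .$$
Then $q(1)=0$, and $q(r)=\theta(r-\alpha)$ for $r<1$. Since $Var[r]=\beta^2/(n-1)$, we get $H\le2\theta J/\sqrt n$ up to a negligible term. Up to factors $1+O(n^{-1/2})$, the variances in the two families are
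$$V^0=s^2\beta/J,\qquad V^1=s^2(\beta/J+\theta\alpha)=(1+\theta Jn_1/n_2)\,V^0 .$$

For item 1, take $\theta=1$. Inequality (4) yields
$$(1-Cn^{-1/2})V^1\le(1+Cn^{-1/2})\,bV^0+CMs^2J/\sqrt n,$$
and the claim follows because $s^2\le V^1/\alpha$.

For item 3, the event $\{\hat V\ge(1-Cn^{-1/2})V^1\}$ has probability at least $p$ under law 1. It therefore has probability at least $p-H$ under law 0, and hence on some problem of family 0.

*Item 2.* We match moments, in the manner of Lepski, Nemirovski, and Spokoiny (1999). Since $b\ge1$, we may assume that $J$ exceeds a large constant. Fix an integer $d\ge1$ with $d+1>4a$, and let
$$K=\Big\lfloor\frac{\log J}{2d\log(1/\alpha)}\Big\rfloor\ge2,\qquad\text{so that }\alpha^{-dK}\le\sqrt J .$$
Let $\ell_0,\dots,\ell_d$ be the Lagrange basis polynomials for the nodes $0,K,\dots,dK$, evaluated at the point 1. Their product formula shows that $0<\ell_0<1$ and that $|\ell_t|\le C/K$ for $t\ge1$. Define
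$$f(r)=\frac r\alpha-\sum_{t=0}^d\ell_t\Big(\frac r\alpha\Big)^{tK}.$$

Let $w^1_k$ and $w^0_k$ be the positive and negative parts of the coefficient of $r^k$ in $(K/J)f(r)$. Their total is at most $C(K+\sqrt J)/J\le\frac12$. Choose $w^0_\infty,w^1_\infty\ge\frac12$ so that each weight vector sums to 1. Then $q(1)=0$, $|q|\le1$, and $q=(K/J)f$ for $r<1$.

By (F2), $|r-\alpha|\le n^{-1/2}\log n$ except with negligible probability. On this range, $u=\log(r/\alpha)$ is $O(n^{-1/2}\log n)$. Since $K=O(\log n)$, we have $e^{dK|u|}\le2$ there. Off this range, $(r/\alpha)^{tK}\le\sqrt J$. Thus $E[(r/\alpha)^{tK}]\le3$ for $t\le d$.

Family 0 has $w^0_1=0$ and $w^0_{tK}\le C/J$ for $t\ge1$, while family 1 has $w^1_1=K/(J\alpha)$. By Lemma 2,
$$V\le Cs^2/J\ \text{ in family 0},\qquad V\ge s^2K/(3J)\ \text{ in family 1}.$$

Now $f(r)$ is the error, at $k=1$, of the polynomial that interpolates $k\mapsto e^{uk}$ at the nodes. On the above range, the remainder formula gives $|f(r)|\le|u|^{d+1}e^{dK|u|}K^d$. Consequently
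$$H\le CKn^{-(d+1)/2}(\log n)^{2d+1}.$$
As $MJ\le n^{2a}$, we have $MH=o(K/J)$. Then (4) gives $b\ge K/C$. ∎

Item 3, with $\theta=\min(1,\sqrt n/(4J))$, shows that $\hat V/V$ cannot converge to 1 in probability uniformly over these problems, for any polynomial number of splits. The appearance of $\sqrt n$ parallels the number of observations needed to detect a dense linear signal in dimension $n$ (Ingster, Tsybakov, & Verzelen, 2010). Here the splits play the role of the observations.

## 3 Estimation of $V$

We give two estimators, and neither requires a new fit. The first attains the constant in (1). The second attains the order in (2). Their bias bounds hold for all problems, and regularity is used only to bound their noise.

### 3.1 First Method: Comparing Fits on Shared Test Examples

By (3), the only missing ingredient of $V$ is $\sigma_3$. Examples that are tested in two splits allow us to estimate the squared difference of the two risks. Luo et al. (2026) also difference the losses of examples scored twice. They keep the spread of the differences and discard their mean, whereas we need the mean.

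For $j\ne k$, let $t=|T_j\cap T_k|$, and let $d_i=L(j,i)-L(k,i)$ for $i\in T_j\cap T_k$. Put
$$\Gamma_{jk}=\frac1{2t(t-1)}\sum_{i\ne i'}d_id_{i'}$$
if $t\ge2$, and $\Gamma_{jk}=0$ otherwise. Let $\bar\Gamma$ be the average over all pairs of splits. Let $\gamma=E[(1-r_{jk})I[t\ge2]]$, a positive number that depends only on $n_1$ and $n_2$. Our first estimator is

$$\hat V_1=\frac{\bar\Gamma}\gamma+\hat v-\Big(1-\frac1J\Big)\hat\tau.\tag{5}$$

**Proposition 4** *For every problem,*
$$V\le E[\hat V_1]\le\Big(1+J\,\frac{1-\gamma}\gamma\Big)V .$$
*This factor equals $(1+O(e^{-n/C}))\,b^*$, and the noise level of $\hat V_1$ is at most $C$.*

**Proof** Condition on the splits, with $t\ge2$. Given also the examples in $S_j\cup S_k$, the $d_i$'s are independent with mean $R(Z_{S_j})-R(Z_{S_k})$. Hence, by Lemma 1,
$$E[\Gamma_{jk}\mid S_j,S_k]=\sigma_3-\zeta(r_{jk})\in[(1-r_{jk})\sigma_3,\ \sigma_3].$$
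It follows that $\sigma_3\le E[\bar\Gamma]/\gamma\le\sigma_3/\gamma$. The bias bounds now follow from (3) and $\sigma_3\le\sigma_1\le JV$.

Next, $\beta-\mathrm{Prob}(t\le1)\le\gamma\le\beta$, and (F2) gives

$$\mathrm{Prob}(t\le\beta n_2/2)\le e^{-\beta^2n_2/2}.\tag{6}$$

Since $(1-\beta)/\beta=n_1/n_2$, the factor is as stated. The noise bound is proved in Appendix A.3. ∎

Propositions 3 and 4 prove (1). We add two remarks.

- If the risk is a sum of contributions from single training examples, then $\zeta(r)=r\sigma_3$ and $\hat V_1$ is exactly unbiased. So the estimator does not pay the factor $b^*$ on every problem.
- Some restriction on noise is necessary in (1). If $n\ge2n_1+2$, replacing $\bar\Gamma/\gamma$ by $\Gamma_{12}I[r=0]/\mathrm{Prob}(r=0)$ makes (5) unbiased for every problem. This uses disjoint training sets, as in (Fuchs et al., 2013), but here it relies on an exponentially rare event.

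### 3.2 Second Method: A Jackknife from the Existing Splits

With many splits, one can measure the joint effect of each example on training and on testing. The idea is that of the jackknife-after-bootstrap (Efron, 1992), with the Monte Carlo bias removed as in (Wager, Hastie, & Efron, 2014). That the result is conservative reflects the inequality of Efron and Stein (1981). We need, in addition, a bound on the overestimation that is uniform over algorithms.

Let $J\ge3$, and let $\mathbf 1_S\in\mathbb R^n$ be the indicator vector of $S$. For $j=2,\dots,J$, put

$$u_j=\Big(1-\frac1{n_2}\Big)(\hat\mu_j-\hat\mu_1)(\mathbf 1_{S_j}-\alpha\mathbf 1)+\frac1{n_2}\sum_{i\in T_j}\big(L(j,i)-\hat\mu_j\big)\mathbf 1_{\{i\}}.\tag{7}$$

Let $U$ be the average of $\langle u_j,u_k\rangle$ over $2\le j<k\le J$. Our second estimator is
$$\hat V_2=\frac{\hat\tau}J+\frac{n(n-1)}{(n_2-1)^2}\,U .$$

**Proposition 5** *For every problem, $V\le E[\hat V_2]\le(C\log J)\,V$. The noise level of $\hat V_2$ is at most $C(1+\sqrt n/J)$.*

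**Proof** Let $m=n_1+1$. Rearranging (7) gives
$$u_j=\frac1{n_2}\sum_{i\in T_j}\big(L(j,i)-\hat\mu_1\big)\Big(\mathbf 1_{S_j\cup\{i\}}-\frac mn\mathbf 1\Big).$$
If $i$ is uniform in $T_j$, then $S^+=S_j\cup\{i\}$ is a uniform subset of size $m$, and $i$ is uniform within it. Define the symmetric function
$$h(Z_{S^+})=\frac1m\sum_{i\in S^+}\mathcal L(Z_{S^+\setminus\{i\}};Z_i).$$
Given the data and $S_1$, the $u_j$'s are independent with common mean
$$\bar u=E_{S^+}\Big[h(Z_{S^+})\Big(\mathbf 1_{S^+}-\frac mn\mathbf 1\Big)\Big].$$
Thus $E[U]=E\|\bar u\|^2$.

By (F1), write $h(Z_{S^+})=\mu+\sum_{\emptyset\ne A\subseteq S^+}h_A$. Let $\pi_k=\mathrm{Prob}(A\subseteq S^+)$ for $|A|=k$. Then $E[\hat\mu_j\mid Z_1^n]=\mu+\sum_A\pi_{|A|}h_A$, so that
$$\sigma_2=\sum_{k=1}^m\nu_k,\qquad \nu_k=\pi_k^2\sum_{|A|=k}E[h_A^2].$$
For $|A|=k$, the coefficient of $h_A$ in coordinate $l$ of $\bar u$ is $\pi_k(1-m/n)$ if $l\in A$. It is $-k/(n-k)$ times this number if $l\notin A$. Orthogonality now gives

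$$\frac{n(n-1)}{(n_2-1)^2}E[U]=\sum_{k=1}^m\frac{k(n-1)}{n-k}\,\nu_k.\tag{8}$$

The weight of $\nu_k$ lies between 1 and $Ck$. In particular, $E[\hat V_2]\ge V$.

It remains to control large $k$. For fixed $S_1$, let $f_{S_1,A}$ be the Hoeffding component of $\hat\mu_1$ on $A$. Each loss involves one test example, so this component vanishes unless $|A\setminus S_1|\le1$. For $|A|=k$, that event has probability at most $k\alpha^{k-1}$. Since $\pi_kh_A=E_{S_1}[f_{S_1,A}]$, the Cauchy–Schwarz inequality yields
$$\nu_k\le k\alpha^{k-1}\sum_{|A|=k}E[f_{S_1,A}^2]\le k\alpha^{k-1}\sigma_1 .$$
Choose $K\le C\log J$ with $\sum_{k>K}k^2\alpha^{k-1}\le1/J$. Then (8) is at most $C(K\sigma_2+\sigma_1/J)$, which is at most $(C\log J)V$ by (3). The noise bound is proved in Appendix A.3. ∎

Propositions 3 and 5 prove (2), with Proposition 4 covering the case $J=2$.

## 4 Consequences for Inference about $\mu$

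A confidence interval need not be built from a variance estimator, so one might hope to escape the factor $b^*$ in that way. The next result rules this out. We write $\Phi$ for the standard normal distribution function and $z_p$ for its quantiles.

**Proposition 6** *Let $J=o(\sqrt n)$ and fix $\delta\in(0,1)$. Suppose that an interval $\mathcal I$, computed from the experiment, covers $\mu$ with probability at least $1-\delta-o(1)$, uniformly over regular classification problems. Then on some such problem its length satisfies*
$$E|\mathcal I|\ge(2z_{1-\delta/2}-o(1))\sqrt{b^*V}.$$

**Proof** Fix $W>1$. Apply Lemma 2 with the nonzero weights
$$w^0_0=W+\alpha,\quad w^0_\infty=\beta,\qquad\qquad w^1_0=W,\quad w^1_1=1 .$$
In family 0, write $Y=Y'+Y''$ with independent centered Gaussian terms of variances $W$ and $\alpha$.

Condition on the splits, and on $Y'$ in family 0 or on $Y$ in family 1. The covariance matrices of $G$ are then those compared in Proposition 3 with $\theta=1$. By (12) in Appendix A.2, the joint law of $Y'$ and the experiment in family 0 is within $o(1)$, in total variation, of the joint law of $Y$ and the experiment in family 1. Hence in family 0, the interval $\mathcal I$, enlarged by a negligible amount, contains $\frac12+sY'$ with probability at least $1-\delta-o(1)$.

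Now generate family 0 as in item 2 of Lemma 2. The splits are distinct except with negligible probability. When they are, $Y'$ is conditionally Gaussian given $G$ and the experiment, with variance
$$\omega^2=\Big(\frac1W+\frac1{\alpha+\beta/J}\Big)^{-1}\ge\Big(1-\frac1W\Big)\Big(\alpha+\frac\beta J\Big).$$
Therefore
$$1-\delta-o(1)\le E\big[2\Phi\big(|\mathcal I|/(2s\omega)\big)-1\big].$$
The integrand is bounded, so we may replace $E$ by the conditioned expectation $E_0$. It is concave in $|\mathcal I|$, so Jensen's inequality gives $E_0|\mathcal I|\ge(2z_{1-\delta/2}-o(1))s\omega$. In family 0, $s^2(\alpha+\beta/J)=(1+o(1))b^*V$. Since $W$ is arbitrary, the result follows. ∎

For $J=15$ and $n_1=9n_2$, a valid interval must thus sometimes be more than eleven times as long as the normal interval based on the true variance. Table 1 collects the results on bias.

| Estimators allowed | Smallest bias factor | Attained by |
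|---|---|---|
| Quadratic in $\vec L$ | exactly $1+J(\sqrt n+\sqrt{n_1})^2/n_2$ | $\hat V_0$ |
| Any function of $\vec L$ | at least $(1-65J^4/B)(1+Jn_1/n_2)$ | not determined |
| Any, with $M\ge M_0$ and $MJ=o(\sqrt n)$ | $(1+o(1))(1+Jn_1/n_2)$ | $\hat V_1$ |
| Any, with $M\ge M_0(1+\sqrt n/J)$ | of order $\log J$ | $\hat V_2$ |

Table 1: The first two rows hold for all sample sizes. The last two are asymptotic, on regular problems, with $J$ and $M$ at most polynomial in $n$.

## 5 Conclusion

We have replaced the impossibility theorem of Nadeau and Bengio by a minimax theorem for estimators of arbitrary form. At a large enough constant noise level, the best bias factor is asymptotically $1+Jn_1/n_2$ when $J=o(\sqrt n)$. It is of order $\log J$ from $\sqrt n$ splits up to any polynomial number.

These are worst-case statements about independent uniform splits. They do not apply to procedures that refit on chosen training sets or that use knowledge of the algorithm. The estimators $\hat V_1$ and $\hat V_2$ are conservative in expectation, but they can be negative on a given sample, and we claim no coverage for intervals built from them. The constant in (2), the transition at $MJ$ of order $\sqrt n$, and the exact value in the second row of Table 1 remain open.

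## Appendix

### A.0 Standard facts

**(F1)** A square-integrable function of independent variables has a unique decomposition $\sum_Af_A$, where $f_A$ depends only on $Z_A$ and has mean zero in each of its arguments. Components on different sets are orthogonal. For a symmetric function of identically distributed variables, the function $f_A$ depends only on $|A|$ (Hoeffding, 1948; Efron & Stein, 1981).

**(F2)** The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. The mean of $k$ draws without replacement from a population in $[0,1]$ exceeds its expectation by $x$ or more with probability at most $e^{-2kx^2}$. The same bound holds for the lower tail (Hoeffding, 1963).

**(F3)** A polynomial $p$ of degree at most $J$ satisfies $\max_{[0,1]}|p'|\le2J^2\max_{[0,1]}|p|$ (A. A. Markov's inequality).

**(F4)** The Hellinger distance is defined by $H^2=\int(\sqrt{p_0}-\sqrt{p_1})^2$. It satisfies $TV\le H\le\sqrt{2\,TV}$ and does not increase under a common Markov kernel. Its square is subadditive over products. By the Cauchy–Schwarz inequality,
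$$|E_1X-E_0X|\le H\big(\sqrt{E_0X^2}+\sqrt{E_1X^2}\big).$$

**(F5)** Let $e_1,\dots,e_t$, with $t\ge2$, be independent, identically distributed and centered, with sample mean $\bar e$ and sample variance $S_e^2$. Then $E[\bar e^4]\le3E[e_1^4]/t^2$ and $E[(S_e^2/t)^2]\le4E[e_1^4]/t^2$. The first bound follows by expansion, and the second from $S_e^2\le\frac2t\sum_ie_i^2$.

### A.1 Proof of Proposition 2

We use only losses of the form $\mathcal L(D;z)=f(D)$, with values in $F=\{0,1/n_1,\dots,1\}$. Let $Q_Z$ be the empirical distribution of the $B$ numbers $f(Z_S)$. Given the data, $\hat\mu_1,\dots,\hat\mu_J$ are independent draws from $Q_Z$, and they determine $\vec L$. Hence
$$E[\hat V]=E[\Psi(Q_Z)],\qquad\tau=E[\mathrm{var}(Q_Z)],$$
where $\Psi(Q)=\int\hat V\,dQ^{\otimes J}$ is a polynomial of degree at most $J$ in the masses of $Q$.

Constant losses show that $\Psi$ vanishes at point masses. Moreover, $\Psi$ is Lipschitz on the simplex, and $\mathrm{var}(Q)\ge(1-\max_xQ(x))/(2n_1^2)$. So there is a smallest finite $A$ with $|\Psi(Q)|\le A\,\mathrm{var}(Q)$ for all $Q$.

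*A lower bound on $A$.* Let the examples be fair bits, and let $f(D)$ be their mean. Then $\sigma_1=1/(4n_1)$ and $\sigma_2=1/(4n)$, so that

$$V=(1/J+n_1/n_2)\,\tau.\tag{9}$$

Since $V\le E[\hat V]\le A\tau$, we obtain $A\ge b^*/J$.

*Random tables.* Fix a distribution $Q$ on $F$, with mean $m_Q$. Let $\hat Q$ be the empirical distribution of $B$ independent draws $X_1,\dots,X_B$ from $Q$. Let $P$ be uniform on $\{1,\dots,N\}$, and draw $f(D)$ from $Q$ independently for each multiset $D$.

As $N\to\infty$, the examples are distinct with probability tending to one, and in that case $Q_Z$ has the law of $\hat Q$. Also $\mu\to m_Q$ in mean square. Average the inequalities $V\le E[\hat V]\le bV$ over $f$ and pass to the limit. This gives

$$c_B\,\mathrm{var}(Q)\le E[\Psi(\hat Q)]\le b\,c_B\,\mathrm{var}(Q),\qquad c_B=\frac1J+\Big(1-\frac1J\Big)\frac1B.\tag{10}$$

*Proof that $b>1$.* Suppose that $b=1$. Since $E[\mathrm{var}(\hat Q)]=(1-1/B)\mathrm{var}(Q)$, (10) and the completeness of the multinomial family imply that
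$$\Psi=\Big(\frac1J+\frac1{B-1}\Big)\mathrm{var}$$
on all empirical distributions of $B$ points. These include $Q_Z$. Comparing with (9) gives $B=n/n_1$, which is impossible because $B\ge n$ and $n_1\ge2$.

*An upper bound on $A$.* We claim that

$$\big|E[\Psi(\hat Q)]-\Psi(Q)\big|\le64J^4A\,\mathrm{var}(Q)/B.\tag{11}$$

Let $Q_k=(\delta_{X_1}+\dots+\delta_{X_k}+(B-k)Q)/B$, so that $Q_0=Q$ and $Q_B=\hat Q$. Expand $\Psi(Q_k)$ around $Q_{k-1}$. The linear term has mean zero. The remainder is $\Psi''[\delta_{X_k}-Q]/(2B^2)$, where $\Psi''$ is the Hessian quadratic form at some $Q'$ between $Q_{k-1}$ and $Q_k$.

Let $W$ be the sum of the second moments about $m_Q$ of the four distributions $Q_{k-1}$, $Q_k$, $Q$ and $\delta_{X_k}$. Then $E[W]=4\,\mathrm{var}(Q)$, and $|\Psi|\le AW$ on their convex hull. Applying (F3) twice gives $|\Psi''[Q''-Q']|\le4J^4AW$ for every $Q''$ in this hull. With $x=\delta_{X_k}-Q'$ and $y=Q-Q'$, we have
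$$\Psi''[x-y]=2\Psi''[x]+2\Psi''[y]-4\Psi''[(x+y)/2].$$
So the remainder is at most $16J^4AW/B^2$ in absolute value. Taking expectations and summing over $k$ proves (11).

By (10), (11) and the minimality of $A$,
$$A(1-64J^4/B)\le b\,c_B\le b\,(1+J/B)/J.$$
We may assume that $65J^4<B$. Then $A\ge b^*/J$ gives
$$b\ge b^*\,\frac{1-64J^4/B}{1+J/B}\ge b^*\Big(1-\frac{65J^4}B\Big).\qquad∎$$

### A.2 Proof of Lemma 2

Let every label be 0. Independently of each other and of $Y$, draw:

- a standard Gaussian $g(x_1,\dots,x_k)$ for each finite sequence of inputs;
- a standard Gaussian $g'(D)$ for each multiset $D$ of $n_1$ inputs;
- a uniform variable $\xi(D,x)$ on $[0,1]$ for each such multiset and each input $x$.

For $D=\{x_1,\dots,x_{n_1}\}$, put
$$G_D=Y+\sum_{1\le k<\infty}\sqrt{\frac{w_k}{n_1^k}}\sum_{l_1,\dots,l_k=1}^{n_1}g(x_{l_1},\dots,x_{l_k})+\sqrt{w_\infty}\,g'(D).$$
Let $\varphi(y)$ be $\frac12+sy$ clipped to $[0,1]$. When trained on $D$, the algorithm predicts 1 at $x$ exactly when $\xi(D,x)\le\varphi(G_D)$. Once these tables are drawn, it is deterministic and symmetric.

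*Item 2.* For large $N$, the $n$ inputs are distinct except with negligible probability. Given distinct inputs, $Y$ and the splits, the variables $G_{Z_{S_j}}$ are jointly Gaussian with mean $Y$. Their covariances are $\psi(r_{jk})$, because two training sets with overlap $r$ share $(rn_1)^k$ sequences of length $k$. The classifiers are obtained from these variables and the $\xi$'s by a rule that does not involve $w$.

*Item 1.* Fix $n$ and $Y$. Consider an ideal model in which the $G_S$'s, for $S\subset\{1,\dots,n\}$ of size $n_1$, are Gaussian with mean $Y$ and covariances $\psi(|S\cap S'|/n_1)$. Given these variables, all the losses are independent Bernoulli variables with means $\varphi(G_S)$.

Each of $\mu$, $\sigma_1$, $\sigma_2$ and $E[(R-\mu)^4]$ is a polynomial in moments of losses that involve at most $n+4$ examples. Any such moment is a bounded function of the tables. As $N\to\infty$, its mean tends to its value in the ideal model. Its variance tends to zero, because two independent samples are disjoint with probability tending to one, and disjoint samples use independent table entries.

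By dominated convergence over $Y$, for all large $N$ the four quantities are within $e^{-n}$ of their ideal values, except with probability $e^{-n}$. The good event is that this holds and that $|Y|\le1/(4s)$.

For such $Y$, Gaussian tail bounds show that $\varphi(G_S)-\frac12-sG_S$ has negligible $L^4$ norm. Up to negligible terms, the ideal values are therefore
$$\mu=\tfrac12+sY,\qquad\sigma_1=s^2\psi(1)+v,\qquad\sigma_2=s^2E[\psi(r)]+v/B,\qquad E[(R-\mu)^4]=3s^4\psi(1)^2,$$
with $0\le v\le1/(4n_2)=O(s^2n^{-1/2})$. Since $J\le n^a$, the formula for $V$ follows from (3). The problem is regular because $\kappa\ge4$, $|\mathcal L-R|\le1$ and $n_2\sigma_1\to\infty$.

*Item 3.* We first show that Gaussian laws with a common mean and covariance matrices $\Sigma^0\succeq\lambda I$ and $\Sigma^1$ satisfy

$$H^2\le2\,\|\Sigma^1-\Sigma^0\|_F^2/\lambda^2.\tag{12}$$

A linear change of variables turns $\Sigma^0$ into the identity and $\Sigma^1$ into a diagonal matrix with entries $1+\epsilon_i\ge0$, where $\sum_i\epsilon_i^2\le\|\Sigma^1-\Sigma^0\|_F^2/\lambda^2$. In one dimension,
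$$H^2=2-2\Big(\frac{2\sqrt{1+\epsilon}}{2+\epsilon}\Big)^{1/2}\le\frac{2(\sqrt{1+\epsilon}-1)^2}{2+\epsilon}\le2\epsilon^2.$$
Subadditivity gives (12).

The splits are distinct except with probability at most $J^2/B$, which is negligible. Given distinct splits, and with $Y$ integrated out, $G$ is centered Gaussian in both families. We have $\Sigma^0\succeq w^0_\infty I$ and $\Sigma^1_{jk}-\Sigma^0_{jk}=q(r_{jk})$. Apply (12) and average over the splits, whose law is the same in both families. By item 2 and (F4), the resulting bound passes to the experiment. Conditioning on the good events changes it by a negligible amount. ∎

### A.3 Noise levels of the two estimators

Consider a regular problem, and put $e_{ji}=L(j,i)-R(Z_{S_j})$. Applying (F5) conditionally on the training set gives $E[(\hat\mu_j-\mu)^4]\le C\sigma_1^2$ and $E[\hat v^2]\le C\sigma_1^2$. Since $\hat\tau\le\frac2J\sum_j(\hat\mu_j-\mu)^2$, we also have $E[\hat\tau^2]\le C\sigma_1^2$.

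*First method.* For $t\ge2$, we have $2\Gamma_{jk}=\bar d^{\,2}-S_d^2/t$, where
$$d_i=R(Z_{S_j})-R(Z_{S_k})+(e_{ji}-e_{ki}).$$
Applying (F5) conditionally on both training sets gives
$$E[\Gamma_{jk}^2\mid S_j,S_k]\le C(1+n_2^2/t^2)\,\sigma_1^2 .$$
By (6), $E[(n_2/t)^2;\,t\ge2]\le C$. So $E[\bar\Gamma^2]\le C\sigma_1^2$ by convexity, and $\hat V_1$ has bounded noise level.

*Second method.* Let $E'$ denote expectation given the data and $S_1$. Write (7) as $u_j=a_jx_j+y_j$, with $a_j=\hat\mu_j-\hat\mu_1$ and $x_j=(1-1/n_2)(\mathbf 1_{S_j}-\alpha\mathbf 1)$.

For a unit vector $z$, the product $\langle\mathbf 1_{S_j}-\alpha\mathbf 1,z\rangle$ is a sum of $n_1$ draws without replacement from the centered coordinates of $z$. By (F2), its fourth moment is at most $\alpha+3\alpha^2\le4$. Hence
$$E'\langle u_j,z\rangle^2\le\Lambda:=4\sqrt{E'[a_j^4]}+2E'\|y_j\|^2 .$$
Since $\|y_j\|^2\le n_2^{-2}\sum_{i\in T_j}e_{ji}^2$, regularity gives $E[\Lambda^2]\le C\sigma_1^2$.

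The $n\times n$ matrix $\Sigma=E'[u_ju_j^\top]$ thus has operator norm at most $\Lambda$. It follows that
$$\|\bar u\|^2\le\Lambda,\qquad E'\langle u_2,\bar u\rangle^2\le\Lambda^2,\qquad E'\langle u_2,u_3\rangle^2=\mathrm{trace}(\Sigma^2)\le n\Lambda^2 .$$
Expand $U^2$ according to whether two pairs of splits share zero, one or two indices. This gives
$$E'[U^2]\le\Big(1+\frac4{J-1}+\frac{2n}{(J-1)(J-2)}\Big)\Lambda^2 .$$
Therefore $E[\hat V_2^2]\le C(1+n/J^2)\,\sigma_1^2$. ∎
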